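\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\ord}{ord}

\title{Solving Stochastic Games Exactly in Nearly Optimal Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to lower order factors, the worst-case time needed to solve the stochastic games of Shapley, Everett and Gillette exactly. For a constant number $N$ of positions, with $m$ actions per player in each, we give a randomized algorithm that computes the values as real algebraic numbers. It runs in time $m^{2N}$ times a polynomial in the input length whose degree does not depend on $N$. Earlier bounds had the form $m^{O(N)}$. We also show that writing down the answer can take $m^{2N-O(1)}$ bits.
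\end{abstract}

\section{Introduction}

A finite stochastic game is played by two players on positions $1,\dots,N$. In position $k$, Player I picks one of $m_k$ actions and Player II, at the same time, one of $n_k$. The chosen pair $(i,j)$ determines a reward $a^k_{ij}$ that II pays to I, and the probability $p^{kl}_{ij}$ that the next round is played in position $l$. Three classical models differ in how a play is evaluated.

{\it Shapley games} \cite{Sha}. Every round ends the game with positive probability, and the rewards are added up.

{\it Everett games} \cite{Eve}. A round may or may not have a chance of ending the game. A payment is made only when the game ends, and endless play is worth zero.

{\it Gillette games} \cite{Gil}. The game never ends, and Player I receives the lower limit of the average reward.

In each model every position has a value \cite{Sha,Eve,MN}. For rational data it is a real algebraic number. Its {\em isolating interval encoding} is the list of coefficients of a square-free rational polynomial, together with a rational interval in which the number is the only root.

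\subsubsection*{Our Results}

Hansen, Kouck\'y, Lauritzen, Miltersen and Tsigaridas \cite{HKLMT} showed that for constant $N$ this encoding of the values can be computed in polynomial time. Their exponent is $N^{O(N^2)}$. They pointed out that this is far more than the size of the output accounts for, and asked for a better dependence on $N$. We determine that dependence. Let $L$ be the bit length of the game, and put
\[
D=\prod_{k=1}^N\min(m_k,n_k).
\]

\noindent{\bf Theorem.} {\em There is an absolute constant $c$ such that for every $\delta>0$ a randomized algorithm, with error probability at most $1/3$, computes the values of a Shapley, Everett or Gillette game in isolating interval encoding in time $O(D^{2+\delta}L^c)$. For a Shapley game it also computes optimal stationary strategies in this encoding. In all three models the values can be computed to $K\ge2$ bits deterministically in time $(D^2+K)(L\log K)^{O(1)}$.

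Conversely, for all $N,m\ge2$ there is a Shapley game with $N$ positions, at most $m$ actions per player in each, $D=m^{N-1}$ and $L=(mN)^{O(1)}$, for which every isolating interval encoding of the values has at least $D^2$ bits.}
\medskip

Time means bit operations, and $N$ need not be constant. The lower bound carries over to Everett and Gillette games with the same $D$. For constant $N$ we may take $\delta=1/N$. The best possible exponent of $m$ in the theorem of \cite{HKLMT}, for randomized algorithms, is therefore $2N$ up to an additive absolute constant.

Oliu-Barton \cite{OB}, building on \cite{AO19}, had reduced the time to a polynomial in the numbers of pure stationary strategies, that is, to $m^{O(N)}L^{O(1)}$. Using the extremal price method of OpenAI \cite{OAI}, Asadi, Chatterjee, Ibsen-Jensen and Totzke \cite{ACIT} recently showed that the values can be approximated in polynomial time. The same result is credited to Peng in \cite{Mil}. Miltersen \cite{Mil} then solved Everett games exactly in time polynomial in $L$ and $D$, and even in $L$ and the length of a shortest description of the value vector. He also showed that such an output-sensitive bound for Gillette games would put PosSLP in P. For stopping games, comparing the value with a threshold is PosSLP-complete \cite{Rob}.

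These exact algorithms reconstruct a polynomial from a numerical approximation, and the exponents in \cite{OB,Mil} are left unspecified. To our knowledge no previous algorithm matches the worst-case size of the output, for any of the three models. Our bound does not subsume that of \cite{Mil} on games with unusually short values. Also, our polynomials need not be irreducible, and we do not treat $\epsilon$-optimal strategies.

The main difficulty lies in the undiscounted models. Ignore factors polynomial in $L$. The general bounds call for $D^2$ bits of the value to isolate it, and for a discount rate with $D^3$ bits to obtain those \cite{OB}. The polynomial relating the discounted value to the discount rate also has a size bound of $D^3$. We can afford neither object, and proceed in three steps.

First, we solve games with discount rate $2^{-K}$ in time essentially $K^2$. A number of {\em queries} linear in $K$ was known to suffice \cite{CLY}, but we need the work per query to be nearly linear too. We call the algorithm of \cite{OAI} only on short instances, obtained by Frank--Tardos compression \cite{FT}, and combine the unreliable answers by reweighting in the style of \cite{Cla,LW}.

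Second, we show that about $K=D$ suffices. The discounted values are power series in $\lambda^{1/r}$ for some $r\le D$, where $\lambda$ is the discount rate. For large $r$ they may converge slowly, but then the separation bounds are better by the same factor $r$.

Third, we show that the undiscounted values are determined by a {\em nonsingular} solution of a small determinantal system with B\'ezout number at most $D$, which can be read off from the discounted games for two rates. Newton's method and known algorithms for polynomial systems then finish the job. This step builds on Shapley--Snow kernels \cite{SS,AO21}, on the use of forest expansions to discard lower order terms \cite{Sol,FM}, and on the idea of rescaling the gaps between consecutive values \cite{AC,ACIT}.

\subsubsection*{Structure of the paper}

Section~\ref{s:pre} fixes notation and lists the results we import. Section~\ref{s:alg} gives the algorithms. They rely on the separation bounds of Section~\ref{s:sep} and on the polynomial systems constructed in Section~\ref{s:sys}. The lower bound is proved in Section~\ref{s:low}.

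\section{Preliminaries}\label{s:pre}

\subsubsection*{A common form for the three models}

We consider games in which the pair $(i,j)$ in position $k$ pays $a^k_{ij}$, and then leads to position $l$ with probability $p^{kl}_{ij}$. With the remaining probability $s^k_{ij}$ play is absorbed, and $b^k_{ij}$ is paid in every later round. The payoff is the limiting average. Gillette games are the case $s=0$ and Everett games the case $a=0$. A Shapley game is the Everett game with terminal payments $a^k_{ij}/s^k_{ij}$. After an increasing affine change of the payments, all $a^k_{ij}$ and $b^k_{ij}$ lie in $[1/4,3/4]$.

Write $\val$ for the value of a matrix game, $\norm{\cdot}$ for the maximum norm, and $\log$ for $\log_2$. For $z\in\RR^N$ and $0\le\lambda\le1$ define the matrix $M^k(\lambda,z)$ by
\[
M^k(\lambda,z)_{ij}=\sum_l p^{kl}_{ij}(z_l-z_k)+s^k_{ij}(b^k_{ij}-z_k)+\lambda(a^k_{ij}-z_k).
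\]
For $\lambda>0$ there is a unique $v(\lambda)$ with $\val M^k(\lambda,v(\lambda))=0$ for all $k$ \cite{Sha}. It is the normalized value for the discount factor $1/(1+\lambda)$, and it lies in $[1/4,3/4]^N$. For small $\lambda$ it is given by convergent Puiseux series \cite{BK}, and the value vector of the game is $v^*=\lim_{\lambda\to0}v(\lambda)$ \cite{MN}. Since $\val$ is monotone and commutes with adding constants,
\begin{equation}\label{e:res}
\lambda\norm{z-v(\lambda)}\le\max_k|\val M^k(\lambda,z)|\le3\norm{z-v(\lambda)}.
\end{equation}
For the first inequality, take $k$ where the norm is attained.

By \cite{SS}, a matrix game of value $0$ has a {\em kernel}: a singular square submatrix whose cofactor matrix is a nonzero multiple of $xy^{\mathsf T}$, where $x$ and $y$, padded with zeros, are optimal strategies.

\subsubsection*{Polynomials}

An integer polynomial $q$ has {\em size} at most $B$ if its total degree and $\log\norm q_1$ are at most $B$. Here $\norm q_1$ is the sum of the absolute values of the coefficients. A solution of a square system is {\em nonsingular} if the Jacobian determinant is nonzero there.

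We use three standard facts about univariate polynomials \cite{GG,Mig}. The product of the leading coefficient of $q$ and any of its roots, each used at most as often as its multiplicity, has absolute value at most $\norm q_1$ (Landau). If $q$ has size $B$, its integer factors have size $O(B)$ (Mignotte), and its distinct roots differ by at least $2^{-O(B^2)}$ (Mahler).

\subsubsection*{Known algorithms}

Integer arithmetic, Chinese remaindering and rational reconstruction take nearly linear time. The square-free part of a univariate polynomial of size $B$ can be found in expected time $B^2(\log B)^{O(1)}$ \cite{GG}. A linear program with $n$ coefficients of $K$ bits can be solved in time $K^2(n\log K)^{O(1)}$ \cite{Kar}.

\begin{theorem}[OpenAI {\cite[Theorem 8]{OAI}}; see also \cite{Fea} and {\cite[Lemma 4]{LXF}}]\label{t:fix}
Let $f:[0,1]^n\to[0,1]^n$ be nonexpansive in the maximum norm, and given by an oracle that evaluates it to any requested number of bits. A point with $\norm{f(x)-x}\le2^{-b}$ can be found deterministically in time polynomial in $n$ and $b$, including the lengths of all queries and answers.
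\end{theorem}

\begin{theorem}[Frank and Tardos \cite{FT}]\label{t:ft}
Given $w\in\ZZ^n$ with $K$-bit entries, one can compute in time $K(n\log K)^{O(1)}$ a vector $\hat w\in\ZZ^n$ with $n^{O(1)}$-bit entries such that $w\cdot b$ and $\hat w\cdot b$ have the same sign for all $b\in\ZZ^n$ with $\norm b_1\le n$.
\end{theorem}

The nearly linear dependence on $K$ can be read off from their procedure. At most $n$ times, it applies Diophantine approximation to a short rounding of $w/\norm w$, obtains a short integer $t$ and vector $u$, and replaces $w$ by the smaller vector $tw-\norm wu$. Only the rounding and the replacement involve long numbers.

\begin{theorem}[Safey El Din and Schost {\cite[Theorem 1]{SES}}]\label{t:solve}
Consider $n\le B$ integer polynomials of size at most $B$ in $n$ variables, given by a straight-line program of bit length at most $B$, with product of degrees at most $E$. In time $E^2B^{O(1)}$ a randomized algorithm computes, with probability at least $21/32$, a monic square-free $Q\in\QQ[T]$ and $V_1,\dots,V_n\in\QQ[T]$ such that $t\mapsto(V_i(t)/Q'(t))_i$ is a bijection from the roots of $Q$ to the nonsingular complex solutions. These polynomials have degree at most $E$ and coefficients of $EB^{O(1)}$ bits. Otherwise it fails or returns a $Q$ of smaller degree.
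\end{theorem}

\begin{theorem}[Kedlaya and Umans {\cite[Section 7]{KU}}]\label{t:ku}
Fix $\delta>0$. For $Q\in\mathbb F_p[T]$ of degree $E$, with $p>E^2$, the characteristic polynomial of an element of $\mathbb F_p[T]/(Q)$ can be computed in time $O(E^{1+\delta})(\log p)^{O(1)}$.
\end{theorem}

This is their modular power projection, applied to the trace and followed by Newton's identities.

\section{Algorithms}\label{s:alg}

\subsubsection*{Matrix games with long entries}

We shall solve about $K$ matrix games with $K$-bit entries, so quadratic time for each is too slow. The idea of searching over scalings in the next proof comes from \cite{OAI}; see also \cite[Section 5]{ACIT}. We include a proof because we need the precise dependence on $K$.

\begin{lemma}\label{l:sign}
For an $m\times n$ integer matrix $A$ with $K$-bit entries, the sign of $\val A$ can be computed in time $K((m+n)\log K)^{O(1)}$.
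\end{lemma}
\begin{proof}
By symmetry it suffices to decide whether $\val A>0$. This holds exactly when the subspace $\cL=\{(x,A^{\mathsf T}x)\}\subseteq\RR^s$, $s=m+n$, contains a positive vector. In that case Cramer's rule gives one, $x^*$, with entries in $[1,2^B]$, where $B=Ks^{O(1)}$. For $w\in\RR^s_{>0}$ let
\[
\pi_i(w)=\max\{x_i: x\in\cL,\ -w/(8s)\le x\le w\}.
\]
For $z\in[-1,B+1]^s$ put $w_i=2^{z_i}$, and let $f_i(z)$ be $\log\max(w_i/2,2\pi_i(w))$, clipped to $[-1,B+1]$. As $\pi_i$ is monotone and homogeneous of degree one, $f$ is nonexpansive. Use Theorem~\ref{t:fix} to find $z$ with $\norm{f(z)-z}\le1/4$.

Suppose $x^*$ exists, and let $i$ maximize $x^*_i/w_i$. Scaling $x^*$ shows $\pi_i(w)=w_i$. The unclipped value of $f_i(z)$ is then $z_i+1$, which forces $z_i>B$. Hence $w\ge x^*$ and $z\ge0$. No coordinate of $f(z)$ is then clipped from below, and so $\pi_j(w)\ge0.4w_j$ for all $j$. Conversely, if $\pi_j(w)\ge w_j/4$ for all $j$, the sum of the $s$ maximizers is a positive vector. An approximation of the ratios $\pi_j(w)/w_j$ thus decides the question.

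It remains to approximate these ratios to $b$ bits, which also evaluates $f$. We may first round $w$ in relative terms. Compute the orthogonal projection $\Pi$ onto $\mathrm{diag}(w)^{-1}\cL$ exactly, by $s^{O(1)}$ operations on numbers of $(K+b)s^{O(1)}$ bits. Round it to $\tilde\Pi$, with error at most $\eta$ in the operator norm induced by $\norm\cdot$. Maximize $x_j$ subject to $\norm{\tilde\Pi x-x}\le\eta$ and $-1/(8s)\le x\le1$. This relaxes the program defining $\pi_j(w)/w_j$. If $x$ is feasible for the relaxation, then $\Pi x/(1+16s\eta)$ is feasible for the exact program. So the error is $O(s\eta)$, and the relaxation needs coefficients of only $O(b+\log s)$ bits. Finally, both $b$ and the number of evaluations are polynomial in $s$ and $\log K$.
\end{proof}

\subsubsection*{Reweighting algorithm for discounted games}

Fix a power of two $\lambda\in[2^{-K},1]$, and extend vectors by a coordinate $z_0=0$. For $1\le k\le N$ and a vector $d$ indexed by $\{0,\dots,N\}\setminus\{k\}$, put
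\[
\rho_k(d)=\val\Big[\sum_{l\ne0,k}p^{kl}_{ij}d_l+s^k_{ij}(b^k_{ij}+d_0)+\lambda(a^k_{ij}+d_0)\Big]_{ij}.
\]
Then $\val M^k(\lambda,z)=\rho_k((z_l-z_k)_l)$. The function $\rho_k$ is monotone and $2$-Lipschitz. It is positive if $d\ge0$, and negative if $d\le0$ and $d_0\le-1$. We first solve the game at the resolution given by a short list of breakpoints.

\begin{lemma}\label{l:round}
Let $\Theta\subset[-2,2]$ be a set of $N^{O(1)}$ dyadic numbers of $O(K)$ bits that contains $0,\pm1,\pm2$. In time $K(L\log K)^{O(1)}$ one can find a vector $z$ and elements $\theta^-_{kl}<\theta^+_{kl}$ of $\Theta$, for $1\le k\le N$ and $l\in\{0,\dots,N\}\setminus\{k\}$, such that
\begin{enumerate}
\item[(a)] $\theta^-_{kl}\le z_l-z_k\le\theta^+_{kl}$;
\item[(b)] the open interval $(\theta^-_{kl},\theta^+_{kl})$ contains at most one element of $\Theta$;
\item[(c)] $\rho_k((\theta^-_{kl})_l)\le0<\rho_k((\theta^+_{kl})_l)$.
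\end{enumerate}
\end{lemma}
\begin{proof}
By Theorem~\ref{t:ft}, assign to each $\theta\in\Theta$ an integer $\hat\theta$ of $N^{O(1)}$ bits, preserving the sign of every signed sum of at most $N+1$ elements. In particular the order is preserved, $0$ is sent to $0$, and $\pm1$ is sent to $\pm U$ for some $U>0$. For real $y$, let $\langle y\rangle$ be the largest $\theta$ with $\hat\theta\le y$, or $-2$ if there is none. For $y\in[0,U]^N$, with $y_0=0$, define
\[
\Phi_k(y)=\max\{t\in\RR:\rho_k((\langle y_l-t\rangle)_{l\ne k})>0\}.
\]
The set on the right is a closed half-line that contains $0$ but not $U$. Its endpoint is one of the numbers $y_l-\hat\theta$, so $N^{O(1)}$ uses of Lemma~\ref{l:sign} evaluate $\Phi$ exactly. If $\norm{y-y'}\le\eta$, monotonicity gives $\Phi_k(y')\ge\Phi_k(y)-\eta$. Thus $\Phi$ is nonexpansive, and Theorem~\ref{t:fix} finds $y$ with $\norm{\Phi(y)-y}\le1/8$ after $N^{O(1)}$ evaluations.

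Let $\theta^-_{kl}=\langle y_l-y_k-1/4\rangle$, and let $\theta^+_{kl}$ be the least $\theta$ with $\hat\theta\ge y_l-y_k+1/4$. The $\hat\theta$ are distinct integers, which gives (b). Taking $t=y_k\pm1/4$ in the definition of $\Phi_k$ gives (c). The vector $y$ satisfies the difference constraints (a) with every $\theta$ replaced by $\hat\theta$, so that system has no negative cycle. A simple cycle has at most $N+1$ arcs, so (a) has no negative cycle either. A shortest path computation yields $z$.
\end{proof}

Unless $z$ is already accurate, one of the intervals in (a) carries new information about $v(\lambda)$. We do not know which one, so we give more weight to all of them.

\medskip
\noindent{\bf Algorithm} Reweight$(\lambda,K)$. Put $\epsilon=\lambda2^{-K-2}$ and $\omega=\lambda\epsilon/8$. Give weight $1$ to every point of the grid $\omega\ZZ\cap[-2,2]$, and repeat the following.
\begin{enumerate}
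\item Let $\Theta$ consist of $0,\pm1,\pm2$ and, for $j=1,\dots,16N^4$, the first grid point at which the cumulative weight reaches a fraction $j/(16N^4)$ of the total.
\item Apply Lemma~\ref{l:round} to $\Theta$.
\item If $|\val M^k(\lambda,z)|\le3\epsilon$ for all $k$, return $z$.
\item Double the weight of each grid point in $\bigcup_{k,l}(\theta^-_{kl},\theta^+_{kl})\setminus\Theta$.
\end{enumerate}

\begin{proposition}\label{p:disc}
Reweight returns a vector within $2^{-K}$ of $v(\lambda)$. It makes $O(N^2K)$ iterations and runs in time $K^2(L\log K)^{O(1)}$.
\end{proposition}
\begin{proof}
The accuracy follows from \eqref{e:res}. Put $v^\pm_k=v_k(\lambda)\pm\epsilon$ for $k\ge1$, and $v^\pm_0=0$. Then $\val M^k(\lambda,v^-)\ge\lambda\epsilon$ and $\val M^k(\lambda,v^+)\le-\lambda\epsilon$. For each of the $2N^2$ differences $v^-_l-v^-_k$ and $v^+_l-v^+_k$, with $k\ge1$ and $l\ne k$, {\em mark} the two largest multiples of $\omega$ strictly below it.

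We claim that step 4 always doubles a marked point. If step 3 does not return, \eqref{e:res} shows that $v^-\le z\le v^+$ fails. Suppose $v^--z$ has a positive maximum, at $k$. Then $v^-_l-v^-_k\le z_l-z_k\le\theta^+_{kl}$ for all $l$. By (c), monotonicity and the Lipschitz bound, some $l$ has $v^-_l-v^-_k\ge\theta^-_{kl}+4\omega$. Both points marked for this difference lie in $(\theta^-_{kl},\theta^+_{kl})$, and by (b) one of them is outside $\Theta$.

To cover the other case, mark also the two smallest multiples of $\omega$ strictly above each $v^+_l-v^+_k$, and discard the marks below these differences, which were not used. If $z-v^+$ has a positive maximum at $k$, then $v^+_l-v^+_k\ge\theta^-_{kl}$ for all $l$, and $v^+_l-v^+_k\le\theta^+_{kl}-4\omega$ for some $l$. The claim follows as before, with at most $4N^2$ marked points in all.

After $R\ge1$ executions of step 4, some marked point therefore has weight at least $2^{R/(4N^2)}$. On the other hand, step 4 affects at most $2N^2$ of the intervals between consecutive elements of $\Theta$. It thus multiplies the total weight by at most $1+1/(8N^2)\le2^{1/(5N^2)}$. The initial total is $2^{O(K)}$, so $R=O(N^2K)$.

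The weight is a step function with $O(N^4K)$ steps. Store it in a balanced search tree, with subtree sums and pending factors at the nodes. Doubling an interval or finding a quantile then takes $O(\log(NK))$ operations on numbers of $O(N^2K)$ bits.
\end{proof}

\subsubsection*{Computing the values exactly}

The next proposition is proved in Section~\ref{s:sys}, using Proposition~\ref{p:disc}.

\begin{proposition}\label{p:sys}
In deterministic time $D^2L^{O(1)}$ one can construct a square system $\Sigma_\gamma$ of integer polynomials, in at most $N+1$ unknowns $X$ and at most $N$ parameters $\gamma$, and linear forms $\ell_1(X),\dots,\ell_N(X)$ with coefficients in $\{0,1\}$, with the following properties.
\begin{enumerate}
\item[(i)] The polynomials have size $L^{O(1)}$ and are given by a straight-line program of bit length $L^{O(1)}$. The product of their degrees in $X$ is at most $D$.
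\item[(ii)] For all $\gamma$ outside the zero set of a nonzero polynomial of degree $DL^{O(1)}$, the system has a nonsingular complex solution with $\ell_k(X)=v^*_k$ for all $k$.
\item[(iii)] After the construction, $v^*$ can be computed to $K$ bits in time $(D+K)(L\log K)^{O(1)}$.
\end{enumerate}
\end{proposition}

This includes the deterministic claim of the main theorem. Now let $p,q$ be integer polynomials of size $L^{O(1)}$, given by straight-line programs of bit length $L^{O(1)}$, with $q(v^*)\ne0$. We show how to encode $\xi=p(v^*)/q(v^*)$. The values of the game before rescaling are of this form.

\begin{enumerate}
\item Choose random integers $\gamma$ of $L^{O(1)}$ bits. By the Schwartz--Zippel lemma, (ii) applies with high probability. Add to $\Sigma_\gamma$ an unknown $Z$ and the equation $Zq(\ell(X))=p(\ell(X))$. The new system has a nonsingular solution with $Z=\xi$, and the product of its degrees is at most $DL^{O(1)}$.
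\item Run the algorithm of Theorem~\ref{t:solve} repeatedly and keep an output of largest degree. Let $\chi$ be the characteristic polynomial of $V_Z/Q'$ in $\QQ[T]/(Q)$. Its roots are the $Z$-coordinates of the nonsingular solutions, so $\chi(\xi)=0$. By Lemma~\ref{l:elim} below and Mignotte's bound, a nonzero integer multiple of $\chi$ has size $DL^{O(1)}$.
\item Choose $DL^{O(1)}$ random primes of $L^{O(1)}$ bits. The denominators in $Q$ and $V_Z$ and the discriminant of $Q$ have only $2^{L^{O(1)}}$ prime factors, so with high probability the primes avoid them and are distinct. Compute $\chi$ modulo each prime by Theorem~\ref{t:ku}, reconstruct $\chi$, and take its square-free part.
\item By (iii), compute $\xi$ to $D^2L^{O(1)}$ bits. (We have $|q(v^*)|\ge2^{-DL^{O(1)}}$ by Proposition~\ref{p:term}.) By Mahler's bound this gives an isolating interval.
\end{enumerate}

Step 3 takes time $O(D^{2+\delta})L^{O(1)}$, using remainder trees for the reductions. The other steps take time $D^2L^{O(1)}$. At polynomial cost, each random step can be given an exponentially small probability of failure.

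\subsubsection*{Computing strategies}

In a Shapley game it is optimal to use, in each position $k$, an optimal strategy of $M=M^k(0,v^*)$ \cite{Sha}. For Player I these are the probability vectors $x$ with $x^{\mathsf T}M\ge0$. Go through the inequalities of this polytope, and turn each into an equation if the system stays feasible. This ends at a vertex.

To test feasibility, minimize the largest violation over all probability vectors $x$. The minimum is $1$-Lipschitz in $M$, and it is a quotient of polynomials of size $L^{O(1)}$ in $v^*$. By Proposition~\ref{p:term} it is zero or at least $2^{-DL^{O(1)}}$. So $DL^{O(1)}$ bits of $v^*$ and one linear program decide the test. The same bound for Gram determinants lets us select independent equations for the vertex. Cramer's rule then writes each $x_i$ as $p(v^*)/q(v^*)$, and the procedure above applies. Player II is treated in the same way.

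\section{Degree and separation bounds for discounted values}\label{s:sep}

\subsection{Eliminants}

The following lemma is a standard use of Canny's deformation \cite{Can}; compare \cite[Section 5]{HKLMT}.

\begin{lemma}\label{l:elim}
Let $F_1,\dots,F_n,q\in\ZZ[y,X_1,\dots,X_n]$ have size at most $B$, where $n$ and the number of parameters $y$ are at most $B$. Suppose $\deg_XF_k\le d_k$, where $1\le d_k\le B$ and $\prod d_k\le E$. Let $\mathcal Z$ be the set of nonsingular solutions of $F=0$ in an algebraically closed field $\Omega\supseteq\QQ(y)$. Then $|\mathcal Z|\le E$, and there is a nonzero $R_q\in\ZZ[y,z]$ of size $EB^{O(1)}$ that is divisible in $\Omega[z]$ by $\prod_{w\in\mathcal Z}(z-q(y,w))$.
\end{lemma}
\begin{proof}
Homogenize the polynomials $F_k+\sigma X_k^{d_k}$ in degree $d_k$, and $z-q$ in degree $B$. Let $R(\sigma,y,z)$ be their resultant. Its degree in the coefficients of each polynomial is at most $BE$. When all of $\sigma,y,z$ have absolute value one, $|R|\le(2^B+1)^{(n+1)BE}$ by \cite[Lemma 1.3]{Som}. Cauchy's inequality shows that $R$ has size $EB^{O(1)}$.

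Over $\Omega(\sigma)$ the deformed system has no solutions at infinity, since the resultant of its top forms is monic in $\sigma$. By Poisson's formula \cite[Chapter 3]{CLO}, $R$ is a nonzero constant of that field times the product of $z-q(y,w)$ over the $\prod d_k$ solutions, counted with multiplicity. By Hensel's lemma each $w\in\mathcal Z$ lifts to a solution over $\Omega[[\sigma]]$. Remove the largest power of $\sigma$ from $R$. The result is still divisible in $\Omega[[\sigma]][z]$ by the monic product over these lifts. Setting $\sigma=0$ gives $R_q$.
\end{proof}

\subsection{Ramification and separation}

In the next proposition a large $r$ weakens the error bound and strengthens the bound on $c$. The two effects balance.

\begin{proposition}\label{p:term}
For every game there is an integer $1\le r\le D$ with the following property. For $B\ge L$ there is a bound $H=DB^{O(1)}$, $H\ge20D$, such that for every $q\in\ZZ[\lambda,X_1,\dots,X_N]$ of size at most $B$, either $q(\lambda,v(\lambda))$ vanishes on all of $(0,2^{-H}]$, or on this interval
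\[
q(\lambda,v(\lambda))=c\lambda^e(1+\eta(\lambda)),\qquad|\eta(\lambda)|\le\lambda^{1/(2r)},\qquad2^{-H/r}\le|c|\le2^{H/r},
\]
where $re$ is a nonnegative integer. In particular $q(0,v^*)=0$ or $|q(0,v^*)|\ge2^{-H}$.
\end{proposition}
\begin{proof}
Let $r$ be least such that $v(t^r)=V(t)$ for small $t>0$, with $V$ a vector of real convergent power series. By semi-algebraicity, the same submatrix is a kernel of $M^k(\lambda,v(\lambda))$ for all small $\lambda$. Let $F_k(\lambda,X)$ be the determinant of this submatrix of $M^k(\lambda,X)$, with denominators cleared. Its degree in $X$ is at most $\min(m_k,n_k)$.

Its gradient in $X$ at $v(\lambda)$ is a nonzero multiple of the gradient of $x^{\mathsf T}M^k(\lambda,X)y$, for fixed probability vectors $x,y$. So the Jacobian matrix is strictly diagonally dominant. The $r$ distinct series $V(\zeta t)$, $\zeta^r=1$, are therefore nonsingular solutions of $F=0$, and Lemma~\ref{l:elim} gives $r\le D$. We enlarge $B$ polynomially so that it covers the $F_k$, their Jacobian determinant, and the polynomials whose signs express that the submatrices are kernels.

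Suppose $q(t):=q(t^r,V(t))$ is not the zero series. Divide $R_q$ by the largest possible power of $z$. This gives $R(\lambda,z)$, of size at most $H_0=DB^{O(1)}$ with $H_0\ge2D$, which is divisible by $\prod_\zeta(z-q(\zeta t))$. Put $\lambda_0=2^{-H_0-1}$. A nonzero integer polynomial in $\lambda$ of size at most $H_0$ has absolute value at least $|\lambda|^{H_0}/2$ for complex $0<|\lambda|\le\lambda_0$. Apply this to the two extreme coefficients of $R$. Cauchy's root bound shows that for such $\lambda$ every root $z$ of $R(\lambda,\cdot)$ satisfies
\begin{equation}\label{e:root}
|z|,\ |z|^{-1}\le2^{H_0+2}|\lambda|^{-H_0}.
\end{equation}

{\em The radius of convergence of $V$ exceeds $t_0=\lambda_0^{1/r}$.} Suppose not, and approach a point of the circle of convergence from inside. By \eqref{e:root}, applied to the coordinates and the Jacobian determinant, $V$ has a limit point that is a nonsingular solution. The implicit function theorem then continues $V$ across this point. This cannot happen at every point of the circle.

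By \eqref{e:root}, each nonzero $q(t)$ thus has no zero in $0<|t|\le t_0$. In particular the sign conditions defining the kernels persist, so $V(t)=v(t^r)$ on all of $(0,t_0]$.

{\em The leading coefficient.} Write $q(t)=ct^\nu+\cdots$, and let $R_0(z)$ be the lowest nonzero coefficient of $R(t^r,t^\nu z)$ as a polynomial in $t$. Every nonzero coefficient of $R_0$ is a coefficient of $R$. Division by a monic polynomial in $\CC[[t]][z]$ shows that $\prod_\zeta(z-c\zeta^\nu)$ divides $R_0$. Landau's inequality for $R_0$ and its reversal gives $|c|^{\pm r}\le2^{H_0}$. Since $R_0$ has at least two terms, we also get $e=\nu/r\le H_0$.

{\em The error.} The function $f(t)=q(t)/(ct^\nu)$ is holomorphic without zeros for $|t|\le t_0$, and $f(0)=1$. On $|t|=t_0$ the bounds above give $\ln|f|\le O(H_0^2)$. By the Borel--Carath\'eodory inequality,
\[
|\ln f(t)|\le O(H_0^2)\,|t|/(t_0-|t|).
\]
Take $H=CH_0\log H_0$ for a large constant $C$. For $\lambda=t^r\le2^{-H}$ we have $t/t_0\le\lambda^{3/(4r)}$ and, as $r\le H_0$, also $\lambda^{1/(4r)}\le H_0^{-C/4}$. Hence $|f(t)-1|\le\lambda^{1/(2r)}$.
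\end{proof}

\subsection{Testing limits at two discount rates}\label{s:test}

Call a function on $(0,2^{-H}]$ {\em tame} if it is a quotient of two polynomials of size $L^{O(1)}$ in $(\lambda,v(\lambda))$. Sums, products, quotients and determinants of polynomially many tame functions are tame. So is the absolute value of a tame function, since its sign is constant. So is the optimum of a linear program of polynomial size with tame coefficients: all minors have constant sign, and hence one basis is optimal on the whole interval. We only nest a bounded number of these constructions. We can therefore fix one $B=L^{O(1)}$, and the corresponding $H=DL^{O(1)}$, for all of Section~\ref{s:sys}.

For a nonzero tame $f\sim c\lambda^e$, we write $\ord f=e$ and call $c$ its {\em leading coefficient}. Fix $\lambda_1=2^{-K_0}$ and $\lambda_2=\lambda_1^2$, where $K_0=DL^{O(1)}$ is a sufficiently large integer, at least $100H$. The following test does not require knowing $r$.

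\begin{lemma}\label{l:test}
Let $f$ be tame, and let $f_1,f_2$ be within $\lambda_1^2$ of $f(\lambda_1),f(\lambda_2)$. Then $f(\lambda)\not\to0$ as $\lambda\to0$ if and only if $|f_1|\ge\lambda_1$ and $|f_2|\ge|f_1|/2$.
\end{lemma}
\begin{proof}
The case $f=0$ is clear. If $\ord f\le0$, Proposition~\ref{p:term} gives $|f(\lambda_1)|\ge2^{-2H-1}$ and $|f(\lambda_2)|\ge0.9|f(\lambda_1)|$. If $\ord f>0$, then $\ord f\ge1/D$ and so $|f(\lambda_2)|\le2^{-99}|f(\lambda_1)|$.
\end{proof}

\section{Nonsingular systems for undiscounted values}\label{s:sys}

In this section we prove Proposition~\ref{p:sys}. The unknowns are the leading coefficients of the gaps between consecutive discounted values. The positions supply equations for them. These need not determine the unknowns, but we show that a suitable independent subset determines $v^*$.

\subsection{Equations for the leading coefficients}\label{s:eq}

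Introduce terminals $\bot,\top$ with $v_\bot=0$ and $v_\top=1$. Suppressing $\lambda$, we can write
\[
M^k_{ij}:=M^k(\lambda,v(\lambda))_{ij}=\sum_lP^{kl}_{ij}\,(v_l-v_k).
\]
Here $l$ ranges over positions and terminals. For positions $P^{kl}_{ij}=p^{kl}_{ij}$, while $P^{k\top}_{ij}=s^k_{ij}b^k_{ij}+\lambda a^k_{ij}$ and $P^{k\bot}_{ij}=s^k_{ij}(1-b^k_{ij})+\lambda(1-a^k_{ij})$.

Call two positions equivalent if their discounted values differ by $o(\lambda)$. Choose one representative from each class. Number the representatives $1,\dots,n$, and put $\bot=0$ and $\top=n+1$, so that $v_0<v_1<\dots<v_{n+1}$. Write $[l]$ for the number of the class of $l$. For $0\le h\le n$, the gap $G_h=v_{h+1}-v_h$ satisfies
\[
G_h\sim g_h\lambda^{e_h},\qquad g_h>0,\quad0\le e_h\le1,\quad e_0=0.
\]
Let $X=(X_0,\dots,X_n)$. For $k<l$, let $\ell_{kl}(X)$ be the sum of those $X_h$, $k\le h<l$, for which $e_h$ is least in this range, and let $\ell_{lk}=-\ell_{kl}$. Then $\ell_{kl}(g)$ is the leading coefficient of $v_l-v_k$. In particular $\ell_{0,n+1}(g)=1$, and the form $\ell_l:=\ell_{0[l]}$ satisfies $\ell_l(g)=v^*_l$ for every original position $l$.

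\begin{lemma}\label{l:eq}
In time $D^2L^{O(1)}$ one can compute the forms $\ell_{kl}$ and, for $k=1,\dots,n$, a set $T_k\subseteq\{0,\dots,n+1\}\setminus\{k\}$ and an integer polynomial $F_k(X)$ of size $L^{O(1)}$, with the following properties.
\begin{enumerate}
\item[(a)] $F_k$ is the determinant of a given matrix of linear forms, of order at most $\min(m_k,n_k)$, and $F_k(g)=0$.
\item[(b)] Near $g$ we have $dF_k=\sum_{l\in T_k}\kappa_{kl}(X)\,d\ell_{kl}$, with all $\kappa_{kl}(X)>0$. The set $T_k$ has elements both below and above $k$.
\item[(c)] There are $\bar F_k\in\ZZ[\lambda,X]$ of size $L^{O(1)}$ and $\nu_k\in\QQ$ with $\bar F_k(\lambda,(X_h\lambda^{e_h})_h)=\lambda^{\nu_k}F_k(X)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $k$ and write $M=M^k$. With $x,y$ ranging over probability vectors, let
\[
\alpha_i=\max\{x_i:x^{\mathsf T}M\ge-\lambda^2\},\qquad\beta_j=\max\{y_j:My\le\lambda^2\}.
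\]
These are positive and tame, and $\sum\alpha_i,\sum\beta_j\ge1$. Put
\[
W=\sum_{i,j,l}\alpha_i\beta_jP^{kl}_{ij}|v_l-v_k|,\qquad c_{ijl}=\alpha_i\beta_jP^{kl}_{ij}(v_l-v_k)/W,\qquad C_{ij}=\sum_lc_{ijl}.
\]
The terminals alone give $W\ge\lambda/4$. Call $(i,j,l)$ {\em essential} if $c_{ijl}$ has a nonzero limit. Essential triples exist because $\sum|c_{ijl}|=1$, and they have $[l]\ne k$. Let $\hat P^{kl}_{ij}$ be the leading coefficient of $P^{kl}_{ij}$, and define
\[
A(X)_{ij}=\sum_{l:\ (i,j,l)\text{ essential}}\hat P^{kl}_{ij}\,\ell_{k[l]}(X).
\]
The matrix $C^0=\lim_{\lambda\to0}C$ arises from $A(g)$ by positive scalings of rows and columns.

{\em Positive null vectors.} Let $\bar x$ be the average of maximizers for the $\alpha_i$, and $\bar y$ the average of maximizers for the $\beta_j$. Then $\bar x_i/\alpha_i\in[1/m_k,1]$ and $\bar y_j/\beta_j\in[1/n_k,1]$. From $\bar x^{\mathsf T}M\ge-\lambda^2$ and $\bar x^{\mathsf T}M\bar y\le\lambda^2$ we get $|\bar y_j(\bar x^{\mathsf T}M)_j|\le2\lambda^2$ for every $j$. Hence $|\sum_i(\bar x_i/\alpha_i)C_{ij}|\le8n_k\lambda$. By compactness, $C^0$ has a strictly positive left null vector. Likewise it has a strictly positive right null vector.

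{\em Passing to a square submatrix.} We maintain nonempty sets $I$ of rows and $J$ of columns such that $C^0_{IJ}$ has strictly positive null vectors on both sides, and each row and column of $I\times J$ contains an essential triple. Start with the rows and columns that occur in essential triples.

Call a set of rows {\em dependent} if a convex combination of them vanishes on $J$. By deleting rows one at a time, replace $I$ by a minimal dependent subset. Then delete the columns left without an essential triple, which are zero columns. The invariant is preserved. Do the same with rows and columns exchanged, and repeat until nothing changes.

At the end both null spaces of $C^0_{IJ}$ have dimension one, since a larger one would contain a nonzero nonnegative vector of smaller support. Thus $|I|=|J|$, and the cofactors of $A(g)_{IJ}$ are nonzero and of one sign. Let $F_k$ be $\det A(X)_{IJ}$, multiplied by this sign and cleared of denominators. Let $T_k$ be the set of $[l]$ over the essential triples with $(i,j)\in I\times J$.

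Now (a) holds, and the cofactor expansion of $dF_k$ gives the formula in (b). Euler's identity gives $\sum_l\kappa_{kl}(g)\ell_{kl}(g)=0$, so $T_k$ has elements on both sides of $k$. For (c), form the same determinant with $\hat P^{kl}_{ij}\lambda^{\ord P^{kl}_{ij}}$ in place of $\hat P^{kl}_{ij}$. At the point $(X_h\lambda^{e_h})_h$, its entry $(i,j)$ equals $\lambda^{\ord W-\ord\alpha_i-\ord\beta_j}A(X)_{ij}$, which proves (c).

{\em Computation.} The order of the representatives can be read off at $\lambda_1$. Every other decision asks whether a tame function tends to zero:
\begin{itemize}
\item $(v_k-v_l)/\lambda$, for equivalence;
\item $G_h/G_{h'}$, for comparing $e_h$ with $e_{h'}$;
\item $c_{ijl}$, for the essential triples;
\item the minimum of $\norm{x^{\mathsf T}C_{IJ}}$ over probability vectors $x$, for dependence of rows, and similarly for columns.
\end{itemize}
These functions can be evaluated stably at $\lambda\in\{\lambda_1,\lambda_2\}$. The denominators $\lambda$, $W$ and $G_h$ are at least $\lambda^2$. The last minimum is $1$-Lipschitz in $C$. If the entries of $M$ change by at most $\eta\le\lambda^2$, then $\alpha_i$ and $\beta_j$ change by at most $\eta/\lambda^2$: in either direction, mixing in an optimal strategy of $M$ with weight $\eta/\lambda^2$ restores feasibility. So knowing $v(\lambda)$ within $\lambda^{20}$ gives the accuracy needed in Lemma~\ref{l:test}. We need two calls to Reweight and $L^{O(1)}$ linear programs, all with $DL^{O(1)}$-bit data.
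\end{proof}

\subsection{Independent equations that determine the value}

For $0\le s\le n$, let $Y_s=\sum_{h\ge s}X_h\,\partial/\partial X_h$. This vector field stretches all gaps above position $s$. At every positive $X$ the $Y_s$ form a basis. We interpret the derivatives $Y_sF_k$ in terms of a Markov chain.

Let $X$ be positive, and choose weights $w_{kl}>0$, $l\in T_k$, with $\sum_{l<k}w_{kl}=\sum_{l>k}w_{kl}=1$. For $\lambda>0$, place points $0=u_0<\dots<u_{n+1}=1$ with $u_{h+1}-u_h$ proportional to $X_h\lambda^{e_h}$. For a function $\varphi$ on $[0,1]$ and $1\le k,s\le n$, define
\[
(\cD\varphi)_k=\sum_{l\in T_k}w_{kl}\frac{\varphi(u_l)-\varphi(u_k)}{|u_l-u_k|},\qquad\varphi_s(u)=\max(u-u_s,0)-(1-u_s)u,\qquad\Lambda_{ks}=(\cD\varphi_s)_k.
\]
The number $(\cD\varphi)_k$ is an average slope to the right of $u_k$ minus an average slope to the left. So $\cD$ annihilates affine functions, $0\le\Lambda_{ks}\le1$, and $\Lambda_{kk}=1$. Put $U_k=\ell_{0k}/\ell_{0,n+1}$. Directly from the definition of the forms $\ell_{kl}$,
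\begin{equation}\label{e:lim}
\Lambda^0_{ks}:=\lim_{\lambda\to0}\Lambda_{ks}=\sum_{l\in T_k}w_{kl}\frac{Y_s\ell_{kl}(X)}{|\ell_{kl}(X)|},\qquad\lim_{\lambda\to0}\varphi_s(u_k)=Y_sU_k(X).
\end{equation}

\begin{lemma}\label{l:chain}
Let $S\subseteq\{1,\dots,n\}$ be nonempty.
\begin{enumerate}
\item[(a)] Whether $\det\Lambda^0_{SS}$ vanishes does not depend on $X$ or on the weights.
\item[(b)] If $\varphi$ is in the span of the $\varphi_s$, $s\in S$, then $\max|\varphi|\le n\max_{k\in S}|(\cD\varphi)_k|$.
\end{enumerate}
\end{lemma}
\begin{proof}
The span consists of the continuous piecewise linear functions that vanish at $0$ and $1$ and have corners only at the $u_s$, $s\in S$. Let $\bar S=S\cup\{0,n+1\}$. For $s\in\bar S$, let $\psi_s$ interpolate linearly between the value $1$ at $u_s$ and the value $0$ at the other points indexed by $\bar S$. For $\varphi$ in the span and $k\in S$,
\[
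(\cD\varphi)_k=\sum_{s\in\bar S\setminus\{k\}}\Big(\sum_{l\in T_k}\frac{w_{kl}\psi_s(u_l)}{|u_l-u_k|}\Big)(\varphi(u_s)-\varphi(u_k)).
\]
So, in terms of the values $\varphi(u_s)$, the map $\cD$ is minus the reduced Laplacian of a weighted digraph on $\bar S$. The map sending these values to the coordinates of $\varphi$ in the basis $(\varphi_s)$, that is, to its changes of slope, is also minus a reduced Laplacian. Its graph is the path on $\bar S$, weighted by reciprocal distances. Thus $\det\Lambda_{SS}$ is the quotient of the two Laplacian determinants.

By the matrix-tree theorem both are polynomials with nonnegative coefficients in the arc weights. Each $\psi_s(u_l)$ is zero or a ratio of distances between points. A change of $X$ and $w$ therefore multiplies each arc weight by a factor between two positive constants independent of $\lambda$. The same is then true of $\det\Lambda_{SS}$, which proves (a).

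For (b), let $\Psi=-\sum_{s\in S}\varphi_s$. Then $0\le\Psi\le n$, and $(\cD\Psi)_k\le-\Lambda_{kk}=-1$ for $k\in S$. Let $\eta>\max_{k\in S}|(\cD\varphi)_k|$. Then $\cD(\pm\varphi-\eta\Psi)$ is positive on $S$. So $\pm\varphi-\eta\Psi$ does not attain its maximum at any $u_k$, $k\in S$. The maximum is thus attained at $0$ or $1$, and equals zero.
\end{proof}

Starting from $S=\{1\}$, add indices one at a time as long as $\det\Lambda^0_{SS}$ stays nonzero. By part (a) we may test this with $u_h=v_h(\lambda)$ and with weights that are uniform on each side of $k$. Then $\det\Lambda_{SS}$ is tame, its denominators $|u_l-u_k|$ are at least $\lambda^2$ at $\lambda_1$ and $\lambda_2$, and Lemma~\ref{l:test} applies as before. From now on $S$ is the resulting set.

\begin{proposition}\label{p:rigid}
The determinant $\Delta=\det(Y_sF_k)_{k,s\in S}$ is nonzero at $g$. Near $g$, each function $U_j$ is constant on the manifold $\{X:F_k(X)=0\text{ for }k\in S\}$.
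\end{proposition}
\begin{proof}
Let $X$ be near $g$ and satisfy these equations. For $k\in S$, Euler's identity gives
\[
\sum_{l<k}\kappa_{kl}|\ell_{kl}|=\sum_{l>k}\kappa_{kl}|\ell_{kl}|=:\kappa_k>0.
\]
Choose $w_{kl}=\kappa_{kl}|\ell_{kl}|/\kappa_k$ for $k\in S$, and any admissible weights for $k\notin S$. By \eqref{e:lim}, $Y_sF_k=\kappa_k\Lambda^0_{ks}$ for $k\in S$ and $s\ge1$. Lemma~\ref{l:chain}(a) gives $\Delta(X)\ne0$, so the solutions form a manifold. Its tangent space at $X$ is spanned by $Y_0$ and the vectors
\[
Y_t+\sum_{s\in S}b_sY_s\quad(t\in\{1,\dots,n\}\setminus S),\qquad\text{where }\Lambda^0_{kt}+\sum_{s\in S}b_s\Lambda^0_{ks}=0\text{ for all }k\in S.
\]
By homogeneity, $Y_0U_j=0$. Fix $t\notin S$. By the choice of $S$ and Lemma~\ref{l:chain}(a), the principal submatrix of $\Lambda^0$ on $S\cup\{t\}$ is singular. Its rows indexed by $S$ are independent, so the last displayed equation also holds for $k=t$.

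Put $\varphi=\varphi_t+\sum_sb_s\varphi_s$. Then $(\cD\varphi)_k\to0$ for all $k\in S\cup\{t\}$. Lemma~\ref{l:chain}(b) for this set gives $\varphi(u_j)\to0$. By \eqref{e:lim}, this says that the derivative of $U_j$ along the tangent vector is zero.
\end{proof}

\subsection{Proof of Proposition~\ref{p:sys}}

Let $\Sigma_\gamma$ be the system of $n+1$ equations
\[
\ell_{0,n+1}(X)=1,\qquad F_k(X)=0\quad(k\in S),\qquad X_t=\gamma_tX_{t-1}\quad(t\in\{1,\dots,n\}\setminus S).
\]
Determinants have division-free straight-line programs of polynomial length, so (i) holds. For $\gamma^*_t=g_t/g_{t-1}$, the point $g$ is a solution. At this point $Y_0$ annihilates all equations except the first, and the equation for $t\notin S$ is annihilated by every $Y_s$ with $s\ne t$. Hence the Jacobian determinant is
\begin{equation}\label{e:jac}
\pm\Delta(g)\prod_{t\notin S,\ t\ge1}g_t\Big/\prod_{h=0}^ng_h\ne0.
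\end{equation}
So there is an analytic solution $X(\gamma)$ near $\gamma^*$ with $X(\gamma^*)=g$. By Proposition~\ref{p:rigid}, for every original position $k$,
\begin{equation}\label{e:const}
\ell_k(X(\gamma))=v^*_k\qquad\text{identically in }\gamma.
\end{equation}

{\em Proof of (ii).} The germ $X(\gamma)$ is a nonsingular solution over an extension of $\QQ(\gamma)$. Let $\mathrm{Jac}$ be the Jacobian determinant, and apply Lemma~\ref{l:elim}. Let $\pi(\gamma)$ be the product of the leading coefficients in $z$ of the $R_{X_h}$ and the lowest nonzero coefficient of $R_{\mathrm{Jac}}$. It has degree $DL^{O(1)}$. The germs $X_h(\gamma)$ and $1/\mathrm{Jac}(\gamma,X(\gamma))$ are integral over $\CC[\gamma,1/\pi]$. So if $\pi(\gamma^0)\ne0$, evaluation at $\gamma^0$ extends to a homomorphism to $\CC$ from the algebra they generate over this ring. The image of $X(\gamma)$ is a nonsingular solution of $\Sigma_{\gamma^0}$ that satisfies \eqref{e:const}.

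{\em Proof of (iii).} The fields $Y_s$ commute with scalings of the coordinates. By Lemma~\ref{l:eq}(c), $\Delta(g)$ is therefore the leading coefficient of $\det(Y_s\bar F_k)_{k,s\in S}$ evaluated at $(\lambda,G(\lambda))$. By Proposition~\ref{p:term}, $|\Delta(g)|$ and all $g_h$ lie between $2^{-H/r}$ and $2^{H/r}$. Using \eqref{e:jac} and $r\le D$, we obtain $H'=DL^{O(1)}$ such that $\mu=2^{H'/r}\ge2$ bounds all of the following: the $g_h$ and $\gamma^*_t$, the norm of the inverse of the Jacobian matrix $J_*$ at $(\gamma^*,g)$, and the norms of the first and second derivatives of the system within distance one of $(\gamma^*,g)$.

Regard $\Sigma_\gamma$ as a map whose zeros we seek, and let $\norm{\gamma-\gamma^*}\le\mu^{-10}$. The map $X\mapsto X-J_*^{-1}\Sigma_\gamma(X)$ contracts the ball of radius $\mu^{-5}$ about $g$ by a factor $1/4$, and moves its center by at most $\mu^{-8}$. So $X(\gamma)$ extends analytically to all these $\gamma$, with $\norm{X(\gamma)-g}\le2\mu^{-8}$, and \eqref{e:const} remains valid. On the ball the inverse Jacobian has norm at most $2\mu$. A Newton step thus takes an error $\eta$ to at most $\mu^2\eta^2$. Newton's method converges quadratically to $X(\gamma)$ from any point within $\mu^{-10}$ of $g$.

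To get a starting point, put
\[
\tilde g_h=G_h(\lambda_1)^2/G_h(\lambda_2),\qquad\tilde\gamma_t=\tilde g_t/\tilde g_{t-1},
\]
computed from the approximations we already have. The powers of $\lambda_1$ cancel, so these approximate $g_h$ and $\gamma^*_t$ with relative error $O(\lambda_1^{1/(2r)})$. We take $K_0\ge100H'$, which makes both absolute errors smaller than $\mu^{-10}$. Now run Newton's method for $\Sigma_{\tilde\gamma}$ from $\tilde g$. After $O(\log K)$ steps, each with $L^{O(1)}$ operations on numbers of $(D+K)L^{O(1)}$ bits, we have $X(\tilde\gamma)$ to the required accuracy. By \eqref{e:const} this gives $v^*$, although $\tilde\gamma$ is only an approximation of $\gamma^*$. \qed

\section{Size lower bounds for values of Shapley games}\label{s:low}

Values of degree $m^{N-1}$ were constructed in \cite[Section 6]{HKLMT}, from diagonal games and Eisenstein's criterion. We follow that plan, but need more. The game must be short, and {\em every} polynomial vanishing at its value must have many long coefficients. We achieve this by making all conjugates real and large.

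\subsection{Polynomials with many large real roots}

\begin{lemma}\label{l:long}
Let $D\ge2$, and let a nonzero $P\in\QQ[z]$ have $D$ distinct roots in $[D^{12},\infty)$. Then its list of coefficients has at least $D^2$ bits.
\end{lemma}
\begin{proof}
We may assume $\deg P<D^2$. By Descartes' rule $P$ has more than $D$ nonzero coefficients. Order them by decreasing bit length. Fix $0\le j\le D/2$, and let $b$ be the length of coefficient number $j+1$.

For the exponent $e$ of each of the first $j$ coefficients, apply the operator $z\,d/dz-e$, as in Laguerre's proof of Descartes' rule. Each application deletes one term. By Rolle's theorem for $z^{-e}P$, it lowers the number of distinct roots in $[D^{12},\infty)$ by at most one. It multiplies the other coefficients by nonzero integers of absolute value below $D^2$.

The resulting polynomial has at least $D/2$ roots in $[D^{12},\infty)$. Its leading coefficient has absolute value at least $2^{-b}$, and its $1$-norm is at most $D^{2(j+1)}2^b\le D^{2D}2^b$. Landau's inequality gives $D^{6D}\le D^{2D}2^{2b}$, so $b\ge2D$. Thus more than $D/2$ coefficients have at least $2D$ bits each.
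\end{proof}

\subsection{The construction}

For integers $c_1,\dots,c_m>m$, consider the following game with one position and $m$ actions per player. The pair $(i,i)$ pays $1/c_i$ and continues with probability $i/c_i$. Every other pair pays $0$ and stops. The value $v$ is positive and equals the value of the diagonal matrix with entries $(1+iv)/c_i$. So $y=1/v$ satisfies $\sum_ic_i/(y+i)=1$, and is a root of
\[
f(y)=\prod_i(y+i)-\sum_ic_i\prod_{j\ne i}(y+j).
\]
There is a root between any two consecutive poles, and one root greater than $1$. These are all $m$ roots. Hence all conjugates of $v$ are real and lie in $[-1,1]$.

Let $n=N-1$, and let $p_1,\dots,p_n$ be the first primes above $m$. By Lagrange interpolation, the residues of the $c_i$ modulo $p_j^2$ can be chosen to make $f$ congruent to any given monic polynomial of degree $m$. For each $k\le n$, use the Chinese remainder theorem to get a game, with value $v_k$ and polynomial $f_k$, such that
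\[
f_k\equiv y^m-p_k\pmod{p_k^2},\qquad f_k\equiv\prod_i(y+i)\pmod{p_j}\quad(j\ne k).
\]
The $c_i$ need only $O(n\log(mn))$ bits. By Hensel's lemma, every $f_j$ with $j\ne k$ splits over the $p_k$-adic numbers. By Eisenstein's criterion, $f_k$ is irreducible over that field, and hence over the splitting field of the other $f_j$. Therefore $\QQ(v_1,\dots,v_n)$ has degree $D=m^n$.

Two distinct embeddings of this field agree on $\sum_kt^kv_k$ for fewer than $n$ positive integers $t$. So for some $1\le t\le nD^2$ this sum has $D$ distinct conjugates. Add a position $N$ with one action per player. It pays $D^{12}+1$, moves to position $k$ with probability $t^k/(2\sum_jt^j)$, and otherwise stops.

The resulting Shapley game has bit length $(mN)^{O(1)}$. The value of position $N$ has $D$ distinct conjugates, all real and at least $D^{12}$. A rational polynomial that vanishes at this value vanishes at all of them, so Lemma~\ref{l:long} applies.

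The game can be written as an Everett game with the same positions. It can also be written as a Gillette game, by adding two absorbing positions with one action per player and replacing each terminal payment by a lottery between them. Neither change affects $D$. This completes the proof of the main theorem.

\begin{thebibliography}{99}\small
\bibitem{AC} A. Asadi and K. Chatterjee. The computational complexity of concurrent stochastic games: exact value and approximation. arXiv:2611.30447, 2026.
\bibitem{ACIT} A. Asadi, K. Chatterjee, R. Ibsen-Jensen and P. Totzke. Approximating the values of concurrent stochastic games in polynomial time. arXiv:2612.28612, 2026.
\bibitem{AO19} L. Attia and M. Oliu-Barton. A formula for the value of a stochastic game. {\em Proc. Natl. Acad. Sci.} 116, 2019.
\bibitem{AO21} L. Attia and M. Oliu-Barton. Shapley--Snow kernels, multiparameter eigenvalue problems and stochastic games. arXiv:1810.08798.
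\bibitem{BK} T. Bewley and E. Kohlberg. The asymptotic theory of stochastic games. {\em Math. Oper. Res.} 1, 1976.
\bibitem{Can} J. Canny. Generalised characteristic polynomials. {\em J. Symbolic Comput.} 9, 1990.
\bibitem{CLY} X. Chen, Y. Li and M. Yannakakis. Computing a fixed point of contraction maps in polynomial queries. {\em STOC}, 2024.
\bibitem{Cla} K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. {\em J. ACM} 42, 1995.
\bibitem{Rob} The complete computational complexity of discounted robust Markov decision processes. arXiv:2612.22698, 2026.
\bibitem{CLO} D. Cox, J. Little and D. O'Shea. {\em Using Algebraic Geometry}. Springer, 1998.
\bibitem{Eve} H. Everett. Recursive games. In {\em Contributions to the Theory of Games III}, 1957.
\bibitem{Fea} J. Fearnley. How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time. arXiv:2612.02217, 2026.
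\bibitem{FT} A. Frank and \'E. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. {\em Combinatorica} 7, 1987.
\bibitem{FM} S. K. S. Frederiksen and P. B. Miltersen. Monomial strategies for concurrent reachability games and other stochastic games. {\em Reachability Problems}, 2013.
\bibitem{GG} J. von zur Gathen and J. Gerhard. {\em Modern Computer Algebra}, 3rd edition. Cambridge, 2013.
\bibitem{Gil} D. Gillette. Stochastic games with zero stop probabilities. In {\em Contributions to the Theory of Games III}, 1957.
\bibitem{HKLMT} K. A. Hansen, M. Kouck\'y, N. Lauritzen, P. B. Miltersen and E. P. Tsigaridas. Exact algorithms for solving stochastic games. arXiv:1202.3898, 2012. Extended abstract in {\em STOC}, 2011.
\bibitem{Kar} N. Karmarkar. A new polynomial-time algorithm for linear programming. {\em Combinatorica} 4, 1984.
\bibitem{KU} K. S. Kedlaya and C. Umans. Fast polynomial factorization and modular composition. {\em SIAM J. Comput.} 40, 2011.
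\bibitem{LW} N. Littlestone and M. K. Warmuth. The weighted majority algorithm. {\em Inform. and Comput.} 108, 1994.
\bibitem{LXF} T. Lu, H. Xiao and Q. Fang. A polynomial algorithm for stochastic mean-payoff games with a fixed number of random positions. arXiv:2611.35463, 2026.
\bibitem{MN} J.-F. Mertens and A. Neyman. Stochastic games. {\em Internat. J. Game Theory} 10, 1981.
\bibitem{Mig} M. Mignotte. {\em Mathematics for Computer Algebra}. Springer, 1992.
\bibitem{Mil} P. B. Miltersen. Strategy recovery for recursive games in polynomial time. arXiv:2612.39167, 2026.
\bibitem{OB} M. Oliu-Barton. New algorithms for solving stochastic games. arXiv:1810.13019.
\bibitem{OAI} OpenAI. Strongly polynomial linear programming. Preprint, 2026.
\bibitem{SES} M. Safey El Din and \'E. Schost. Bit complexity for multi-homogeneous polynomial system solving: application to polynomial minimization. {\em J. Symbolic Comput.} 87, 2018.
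\bibitem{Sha} L. S. Shapley. Stochastic games. {\em Proc. Natl. Acad. Sci.} 39, 1953.
\bibitem{SS} L. S. Shapley and R. N. Snow. Basic solutions of discrete games. In {\em Contributions to the Theory of Games I}, 1950.
\bibitem{Sol} E. Solan. Continuity of the value of competitive Markov decision processes. {\em J. Theoret. Probab.} 16, 2003.
\bibitem{Som} M. Sombra. The height of the mixed sparse resultant. {\em Amer. J. Math.} 126, 2004.
\end{thebibliography}
\end{document}
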